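\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Reduced scenario sets for minimax decisions without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimax or minimax regret decision often rests on very few of the scenarios considered. Anderson and Zachary showed that $n+1$ scenarios are enough when costs are quasiconvex on a convex set in $\R^n$. We remove both convexity assumptions. Suppose that the decision set is compact and $n$-dimensional, that costs are lower semicontinuous, and that at most $m$ decisions tie for optimality, whatever constants are subtracted from the scenario costs. Then $m(n+1)$ scenarios determine the minimax value. A contractible component of the solution set counts as a single decision. The bound is sharp for all $m$ and $n$, and both the mixed-integer Helly theorem and a topological Helly theorem for disconnected sets follow from it. There is also a converse: for generic costs, the worst-case number of scenarios needed lies between $\tau$ and $(n+1)\tau$, where $\tau$ is the largest number of decisions that can tie.
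\end{abstract}

\section{Introduction}

A planner who cannot attach probabilities to future scenarios may choose the plan whose worst cost, or worst regret, is smallest. This appears to give every scenario a say, but most of them may have no influence on the outcome. Anderson and Zachary (2022, Lemma 3) make the point precise. If the decision set is convex in $\R^n$, the costs are quasiconvex, and the problem has a unique solution for each subset of scenarios, then some set of at most $n+1$ scenarios gives the same decision as the full list. Their Lemma 4 is a corresponding result for groups of scenarios.

Infrastructure problems are often not convex. There are fixed charges, indivisible projects and restrictions on where a facility can be placed. Anderson and Zachary give an example with three projects in which five scenarios all matter. Our aim is to identify what controls the number of scenarios when convexity is absent.

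In the convex case the bound is a form of Helly's theorem, whose use in optimisation goes back at least to Levin (1969). It has been extended in two main directions. The first keeps convex costs and changes the decision set. The bound is $2^k$ on $\Z^k$ (Doignon 1973, Bell 1977, Scarf 1977) and $2^k(n+1)$ on $\Z^k\times\R^n$ (Hoffman 1979, Averkov and Weismantel 2012). For a closed proper subset of $\R^N$, Conforti and Di Summa (2016) obtain $N+1$ times the largest number of maximal faces of a maximal convex set whose interior avoids it.

The second direction replaces convexity by topology. If every intersection of level sets in $\R^n$ has at most $m$ components, each with the homology of a point, then under mild regularity assumptions the bound is $m(n+1)$. This is due, in increasing generality, to Amenta (1996), Kalai and Meshulam (2008) and Colin de Verdi\`ere et al.\ (2014), following work of Gr\"unbaum, Motzkin and Morris. Goaoc et al.\ (2017) allow bounded Betti numbers, with a much larger bound, and Pat\'ak and Pat\'akov\'a (2026) survey the area. These theorems do not give the integer results, because a level set of an integer problem can have arbitrarily many components. For general nonconvex problems, scenario theory counts the relevant scenarios after the problem has been solved (Campi et al.\ 2018).

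In this paper we impose a condition only on the sets of \emph{optimal} decisions. Minimax cost and minimax regret differ by a baseline subtracted from each scenario's cost, and we let these baselines vary freely. Our main result, Theorem~\ref{thm:main}, says that $m(n+1)$ scenarios suffice if the solution set always has at most $m$ acyclic components. Level sets above the optimal value are unrestricted. In particular, if the solution is unique for all baselines, then $n+1$ scenarios determine the decision with no convexity of any kind.

The theorem implies both lemmas of Anderson and Zachary, the mixed-integer bound, and the topological bound $m(n+1)$ for compact sets. Its hypothesis is also close to necessary. Theorem~\ref{thm:generic} shows that, after an arbitrarily small smooth perturbation of any problem, the number of ties gives the number of scenarios needed to within a factor $n+1$.

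Section 2 sets out the framework. In section 3 we prove the main result and show that it is sharp, and in section 4 we deduce the earlier bounds. Section 5 gives the converse. Section 6 gives an approximate version in which the solutions need only lie in $m$ clusters. Two topological lemmas are proved in the appendix.

\section{Framework}

The scenario set $S$ is finite and non-empty. Unless we say otherwise, the decision set $D$ is a non-empty compact subset of $\R^N$ and each cost function $f_i:D\to\R$, $i\in S$, is lower semicontinuous. This allows for fixed charges.

\subsection*{Baselines and determining sets}

For a non-empty set $K\subseteq S$ and a vector of \emph{baselines} $b\in\R^S$, put
\[
F_K(x,b)=\max_{i\in K}\,(f_i(x)-b_i),\qquad v(K,b)=\min_{x\in D}F_K(x,b),
\]
and let $X(K,b)$ be the non-empty compact set of minimisers. We omit $b$ when it is zero, which is the minimax cost rule. Minimax regret has $b_i=\min_D f_i$. The mean and median regrets of Anderson and Zachary are further choices of $b$.

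We call $K$ \emph{determining} at $b$ if $v(K,b)=v(S,b)$. Since $F_K\le F_S$, this implies
\begin{equation}\label{eq:incl}
X(S,b)\subseteq X(K,b).
\end{equation}
So a determining set reproduces the value, and it also reproduces the decision whenever the reduced problem has a unique solution.

The function $F_S$ is jointly lower semicontinuous and $|v(S,b)-v(S,b')|\le\|b-b'\|_\infty$. Hence $b\mapsto X(S,b)$ has a closed graph.

We measure the sensitivity of a problem by two numbers:
\[
\kappa=\max_b\,\min\{|K|:K\text{ is determining at }b\},\qquad \tau=\sup_b|X(S,b)|.
\]
Thus $\kappa$ is the largest number of scenarios ever needed, and $\tau$ is the largest number of decisions that ever tie.

\subsection*{Dimension and acyclic sets}

Dimension means Lebesgue covering dimension. A finite set has dimension $0$, a network has dimension $1$, and a subset of $\R^n$ or of $\Z^k\times\R^n$ has dimension at most $n$. So only the continuous degrees of freedom are counted.

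A non-empty compact metric space is \emph{acyclic} if its \v{C}ech cohomology with rational coefficients is that of a point. Single points, compact convex sets and, more generally, compact contractible sets are acyclic.

\section{Reduced scenarios without convexity}

Raising the baseline of a scenario makes it less important, and raising it far enough removes the scenario. Given some optimal decisions, we keep a few scenarios in which they do badly and remove the others. We then look for a fixed point of this adjustment. Relaxing constraints until each one is held in place by a solution is the idea behind Scarf (1977) and Hoffman (1979). Covering dimension is used to prove a Helly theorem in Ivanov (2014).

The difficulty is that the optimal decision can jump as the baselines move. To bridge the jumps we use lotteries. For a compact metric space $Y$, let $L_m(Y)$ be the set of probability measures supported on at most $m$ points of $Y$, with the weak topology. Lotteries are only a device of proof, and the planner does not randomise. The next two lemmas are proved in the appendix.

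\begin{lemma}\label{lem:lot}
The space $L_m(Y)$ is compact and metrisable. If $\dim Y\le n$, then $\dim L_m(Y)\le m(n+1)-1$. If $Y$ is non-empty and has at most $m$ components, each acyclic, then $L_m(Y)$ is acyclic.
\end{lemma}

\begin{lemma}[Eilenberg and Montgomery 1946]\label{lem:fix}
Let $Z$ be a compact metric space, $B$ a closed cube in $\R^S$, and $p,q:Z\to B$ continuous. If $p^{-1}(b)$ is acyclic for every $b\in B$, then $p(z)=q(z)$ for some $z\in Z$.
\end{lemma}

It costs nothing to allow nearly optimal decisions, or to draw scenarios from several lists. A \emph{selection} from non-empty lists $S_1,\dots,S_h\subseteq S$ is a set $\{i_1,\dots,i_h\}$ with $i_j\in S_j$, repetitions being allowed.

\begin{lemma}\label{lem:core}
Let $\dim D\le n$, $h=m(n+1)$ and $\varepsilon\ge0$. Suppose that $b\mapsto\Gamma(b)\subseteq D$, $b\in\R^S$, has a closed graph; that each $\Gamma(b)$ is non-empty and has at most $m$ components, each acyclic; and that
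\[
F_S(x,b)\le v(S,b)+\varepsilon\qquad\text{for all }x\in\Gamma(b).
\]
Then any non-empty lists $S_1,\dots,S_h\subseteq S$ have a selection $T$ with $v(T)\ge\min_jv(S_j)-\varepsilon$.
\end{lemma}

\begin{proof}
Fix $t<\min_jv(S_j)$. As there are finitely many selections, it is enough to find one with $v(T)>t-\varepsilon$. For each selection $T$ choose $x_T\in X(T)$. Take $M>0$ so large that
\begin{equation}\label{eq:M}
f_i(x_T)-M\le t-\varepsilon\qquad\text{for all }i\in S\text{ and all }T.
\end{equation}

We first attach a few scenarios to each lottery. Write $L=L_m(D)$ and
\[
U_i=\bigl\{\mu\in L:\ \mu(\{x:f_i(x)>t\})>0\bigr\}.
\]
The set $\{f_i>t\}$ is open, and the mass of an open set is lower semicontinuous in $\mu$, so $U_i$ is open. Because $v(S_j)>t$, the sets $U_i$ with $i\in S_j$ cover $L$, for each $j$. Hence the sets $U_{i_1}\cap\dots\cap U_{i_h}$, with $i_j\in S_j$, also cover $L$.

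By Lemma~\ref{lem:lot}, $\dim L\le h-1$. By Ostrand's theorem (fact (D) in the appendix), the last cover is refined by an open cover $\mathcal W_1\cup\dots\cup\mathcal W_h$ in which each family $\mathcal W_j$ consists of disjoint sets. Label each member of $\mathcal W_j$ by one scenario $i\in S_j$ for which $U_i$ contains it. Let $W_i\subseteq U_i$ be the union, over all the families, of the sets labelled $i$. A lottery lies in at most one member of each family. So for every $\mu\in L$,
\begin{equation}\label{eq:sel}
\{i:\mu\in W_i\}\ \text{ is contained in a selection.}
\end{equation}

Take a partition of unity subordinate to the cover $\{W_i\}_{i\in S}$ and divide it by its pointwise maximum. This gives continuous functions $\phi_i:L\to[0,1]$ with $\phi_i=0$ outside $W_i$ and $\max_i\phi_i=1$ everywhere. Define
\[
\beta:L\to B=[0,M]^S,\qquad \beta_i(\mu)=M(1-\phi_i(\mu)).
\]

Now let $Z=\{(b,\mu):b\in B,\ \mu\in L_m(\Gamma(b))\}$. Since $\Gamma$ has a closed graph, the tuples $(b,x_1,\dots,x_m,w)$ with $b\in B$, $x_j\in\Gamma(b)$ and $w$ a probability vector form a compact set. The set $Z$ is its continuous image, and so is compact. The fibres of $(b,\mu)\mapsto b$ are acyclic by Lemma~\ref{lem:lot}. Lemma~\ref{lem:fix}, with $q(b,\mu)=\beta(\mu)$, therefore gives $(b,\mu)\in Z$ with $b=\beta(\mu)$.

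Let $T$ be a selection given by \eqref{eq:sel} for this $\mu$, and choose $k$ with $\phi_k(\mu)=1$. Then $b_k=0$ and $\mu\in U_k$, so some $x\in\Gamma(b)$ has $f_k(x)>t$. Hence
\[
F_S(x_T,b)\ \ge\ v(S,b)\ \ge\ F_S(x,b)-\varepsilon\ \ge\ f_k(x)-\varepsilon\ >\ t-\varepsilon .
\]
Thus $f_i(x_T)-b_i>t-\varepsilon$ for some $i$. Scenarios outside $T$ have baseline $M$, so \eqref{eq:M} shows that $i\in T$. Since $b_i\ge0$, we conclude that $v(T)\ge f_i(x_T)>t-\varepsilon$.
\end{proof}

We can now give the main result.

\begin{theorem}\label{thm:main}
Let $D$ be compact with $\dim D\le n$, and let the $f_i$ be lower semicontinuous. Suppose that, for every $b\in\R^S$, the solution set $X(S,b)$ has at most $m$ components, each acyclic. Put $h=m(n+1)$. Then the following hold at every $b$.
\begin{enumerate}
\item[(a)] There is a determining set of at most $h$ scenarios.
\item[(b)] Any non-empty lists $S_1,\dots,S_h\subseteq S$ have a selection $T$ with $v(T,b)\ge\min_jv(S_j,b)$.
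\item[(c)] If $\tau\le m$, there is a determining set $K$ with $|K|\le h+m-1$ and $X(K,b)=X(S,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $f_i$ by $f_i-b_i$ preserves the hypotheses, so we may take $b=0$. Part (b) is Lemma~\ref{lem:core} with $\Gamma=X(S,\cdot)$ and $\varepsilon=0$. Part (a) is the case in which every list is $S$.

For (c), let $K_0$ be given by (a) and let $V$ be any finite subset of $X(K_0)$. Put $b'_i=0$ for $i\in K_0$, and take the other $b'_i$ so large that $f_i-b'_i\le v(K_0)$ on $V$. Since $v(S,b')\ge v(K_0)$, we have $V\subseteq X(S,b')$. Hence $|X(K_0)|\le m$. By \eqref{eq:incl}, $X(K_0)\setminus X(S)$ has at most $m-1$ points. For each such point $x$, add to $K_0$ a scenario with $f_i(x)>v(S)$. The resulting set $K$ is determining and $X(S)\subseteq X(K)\subseteq X(K_0)$. None of the extra points lies in $X(K)$.
\end{proof}

Part (b) has a planning interpretation. If each of $h$ advisers has a list of scenarios showing that a cost target cannot be guaranteed, then one scenario from each adviser already shows this. For convex sets this is Lov\'asz's colourful Helly theorem (see B\'ar\'any 1982), of which Kalai and Meshulam (2005) give a topological form.

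The condition $\tau\le m$ can be checked without reference to baselines. It is equivalent to the existence of compromise decisions:
\begin{equation}\label{eq:comp}
\begin{gathered}
\text{for any distinct }x_0,\dots,x_m\in D\text{ there is }z\in D\\
\text{with }f_i(z)<\max_jf_i(x_j)\text{ for all }i\in S.
\end{gathered}
\end{equation}
Indeed, if $x_0,\dots,x_m$ were all optimal at some $b$, such a $z$ would be strictly better. If there is no such $z$, then the baselines $b_i=\max_jf_i(x_j)$ give $v(S,b)\ge0\ge F_S(x_j,b)$, and all $m+1$ decisions tie. So \eqref{eq:comp} implies $\kappa\le m(n+1)$. The compromise $z$ need not lie between the $x_j$, nor depend continuously on them.

Our first example shows that the bound in (a) is sharp.

\begin{example}\label{ex:sharp}
Let $D$ be the union of $m$ disjoint closed unit balls in $\R^n$, $n\ge1$, with centres $c_1,\dots,c_m$. Choose integers $1\le k_j\le n+1$. Let $a_{j1},\dots,a_{jk_j}$ be unit vectors forming a regular simplex centred at the origin, except that $a_{j1}=0$ when $k_j=1$. There is a scenario for each pair $(j,l)$, with costs, for $\|y\|\le1$,
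\[
f_{jl}(c_{j'}+y)=
\begin{cases}
\|y\|^2+1-2a_{jl}^\top y,& j'=j,\\
\|y\|^2-1,& j'\ne j.
\end{cases}
\]
The costs are strictly convex on each ball, so $\tau\le m$. Averaging over $l$ shows that the largest cost at $c_j+y$ is at least $1+\|y\|^2$. Hence $v(S)=1$, all $m$ centres are optimal, and $\tau=m$.

If scenario $(j,l)$ is removed, every remaining cost is below $1$ at $c_j-sa_{jl}$ for small $s>0$, because $a_{jl'}^\top a_{jl}<0$ for $l'\neq l$. So every scenario is needed and $\kappa=\sum_jk_j$. This can be any integer from $m$ to $m(n+1)$. For $n=0$, take all $k_j=1$ and keep only the centres.
\end{example}

The second example shows that it is not enough to count components.

\begin{example}\label{ex:conn}
Let $n\ge1$ and $S=\{1,\dots,s\}$ with $s>n+1$. Let $D$ consist of the points of $[0,1]^s$ with at most $n+1$ non-zero coordinates, at least one of which equals $1$. This is a finite union of $n$-dimensional cubes. Put $f_i(x)=x_i$. Then $v(S)=1$, while $v(K)=0$ for every proper subset $K$, so all $s$ scenarios are needed.

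Every solution set has the form $\{x\in D:x_i\le t_i,\ i\in S\}$. Put $I=\{i:t_i\ge1\}$. Shrinking the coordinates outside $I$ to zero deforms this set onto the points of $D$ supported in $I$. The map $x\mapsto x/\sum_ix_i$ identifies these with the $n$-skeleton of a simplex. So every solution set is connected, and has no reduced cohomology except possibly in degree $n$. Nevertheless $\kappa=s$ is arbitrarily large.
\end{example}

\section{Convex costs, indivisible projects and groups of scenarios}

We now recover the bounds described in the introduction. In the next result neither compactness nor continuity is assumed, and values are defined as infima.

\begin{corollary}\label{cor:qc}
Let $D\subseteq\R^N$ be closed or convex, with $\dim D\le n$. Suppose that any $m+1$ distinct points of $D$ have a convex combination, with at least two positive weights, that lies in $D$. If the $f_i$ are quasiconvex on $\conv D$, then there is a determining set of at most $m(n+1)$ scenarios.
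\end{corollary}

\begin{proof}
Suppose not. For each non-empty $K$ with $|K|\le m(n+1)$, choose $y_K\in D$ with $f_i(y_K)<v(S)$ for all $i\in K$. Let $P$ be the convex hull of all the $y_K$, and let $P_i$ be the convex hull of those with $i\in K$. The set $D'=D\cap P$ is compact and satisfies the assumptions made on $D$. Quasiconvexity gives $f_i<v(S)$ on $P_i$, so no point of $D'$ lies in every $P_i$. Hence
\[
\delta=\min_{x\in D'}\max_{i\in S}\dist(x,P_i)>0.
\]
Choose $\eta>0$ with $\eta\|y_K\|^2<\delta$ for all $K$, and put $g_i(x)=\dist(x,P_i)+\eta\|x\|^2$. These functions are strictly convex, so they satisfy \eqref{eq:comp} on $D'$. Their minimax value is at least $\delta$ for $S$. It is less than $\delta$ for every $K$ of size at most $m(n+1)$, as the point $y_K$ shows. This contradicts Theorem~\ref{thm:main}(a).
\end{proof}

For convex $D\subseteq\R^n$ we may take $m=1$, and then \eqref{eq:incl} gives Lemma 3 of Anderson and Zachary. Now suppose that there are $k$ integer variables and $n$ capacities, so that $D$ is the intersection of $\Z^k\times\R^n$ with a closed convex set. Among $2^k+1$ decisions, two have integer parts of the same parity, and their midpoint is in $D$. We obtain the mixed-integer bound $2^k(n+1)$.

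For the topological bound, let $A_i\subseteq\R^n$, $i\in S$, be compact sets such that each non-empty intersection of one or more of them has at most $m$ components, all acyclic. Let $D$ be a closed ball containing them. Put $f_i=0$ on $A_i$ and $f_i=1$ elsewhere. These costs are lower semicontinuous, and every solution set is either $D$ or an intersection of some of the $A_i$. If the $A_i$ have no common point then $v(S)=1$, and Theorem~\ref{thm:main} gives at most $m(n+1)$ of them with no common point.

Finally, consider the robust rule that minimises $\max_{p\in\mathbb P}\sum_ip_i(f_i(x)-b_i)$. Here $\mathbb P$ is the non-empty set of probability vectors with $Ap\le0$, and $A$ is block diagonal, so that the scenarios fall into groups. Let $\mathbb P_j$ consist of the members of $\mathbb P$ supported on group $j$, ignoring groups for which there are none. Each $p\in\mathbb P$ is a mixture of its normalised restrictions to the groups, and these lie in the $\mathbb P_j$. So at $b=0$ the objective is $\max_jg_j(x)$, where
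\[
g_j(x)=\max_{p\in\mathbb P_j}\sum_ip_if_i(x).
\]
Each $g_j$ is lower semicontinuous, and a common baseline on group $j$ lowers $g_j$ by that amount. Hence, if the solution sets of the robust problem satisfy the hypothesis of Theorem~\ref{thm:main}, its value is unchanged when $p$ is confined to a suitable set of at most $m(n+1)$ groups. If $D$ and the $f_i$ are convex, Corollary~\ref{cor:qc} applies to the $g_j$ and gives the reduction to $n+1$ groups in Lemma 4 of Anderson and Zachary.

\section{Ties and the number of scenarios needed}

Theorem~\ref{thm:main} says that a problem can need many scenarios only if many decisions can tie. The converse fails in degenerate cases: with constant costs all decisions tie and one scenario is enough. We show that the degeneracy disappears after a generic change in the part of the cost that is common to all scenarios, such as the investment cost. The argument is in the spirit of Bernard and Contreras (2008), who bound the number of ergodic minimising measures in a generic finite-dimensional family of Lagrangians.

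Fix an integer $r\ge0$. Let $\mathcal U$ be the Banach space of functions on $\R^N$ whose derivatives of orders $0,\dots,r$ are continuous and bounded.

\begin{theorem}\label{thm:generic}
Let $D\subseteq\R^N$ be any compact set with $\dim D\le n$, and let the $f_i$ be any lower semicontinuous functions. There is a dense $G_\delta$ set of $u\in\mathcal U$ for which the problem with costs $f_i+u$ has the following properties. At every $b$, every determining set has at least $|X(S,b)|$ members, and
\[
\tau\ \le\ \kappa\ \le\ (n+1)\,\tau .
\]
\end{theorem}

\begin{proof}
Fix $K\subseteq S$ with $|K|=k\ge1$ and a positive integer $R$. Fix also disjoint closed balls $B_0,\dots,B_k$ with rational centres and radii, each meeting $D$. With $F_K$ formed from the original costs, define for $b\in\R^K$
\[
w_j(u,b)=\min_{x\in D\cap B_j}\bigl(F_K(x,b)+u(x)\bigr),\qquad j=0,\dots,k.
\]
Then $|w_j(u,b)-w_j(u',b')|\le\|u-u'\|_\infty+\|b-b'\|_\infty$. Let $E$ be the set of $u$ such that $w_0(u,b)=\dots=w_k(u,b)$ for some $b\in[-R,R]^K$. By compactness of this cube, $E$ is closed.

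We claim that $E$ has empty interior. For $j=1,\dots,k$, choose a smooth compactly supported $\psi_j$ that equals $1$ on $B_j$ and $0$ on the other balls. Given $u$, the function $u+\sum_jc_j\psi_j$ can be in $E$ only if $c\in\R^k$ is in the range of
\[
b\mapsto\bigl(w_0(u,b)-w_j(u,b)\bigr)_{j=1}^k .
\]
This map is Lipschitz, and is unchanged when the same constant is added to every $b_i$. Its range is therefore a Lipschitz image of $\R^{k-1}$, and has measure zero in $\R^k$. There are arbitrarily small $c$ outside it, which proves the claim.

There are countably many sets $E$. By Baire's theorem the complement of their union is a dense $G_\delta$. Take $u$ in this complement and consider the perturbed problem. If some $X(K,b)$ contained $|K|+1$ points, we could enclose them in disjoint rational balls, and $u$ would belong to one of the sets $E$. Hence $|X(K,b)|\le|K|$ for all $K$ and $b$.

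If $K$ is determining at $b$, then \eqref{eq:incl} gives $|X(S,b)|\le|K|$. In particular $\tau\le\kappa\le|S|$. Theorem~\ref{thm:main} with $m=\tau$ gives the upper bound.
\end{proof}

For finite $D$ we obtain $\kappa=\tau$, the counterpart of Hoffman's description of the Helly number of a discrete set.

Neither inequality can be improved. Take $r\ge2$ and add a small $u$ in Example~\ref{ex:sharp}. The costs remain strictly convex on each ball, and every scenario is still needed. The $m$-fold tie is restored by giving the scenarios $(j,l)$ a suitable small common baseline for each $j$. So every pair with $\tau\le\kappa\le(n+1)\tau$ occurs for an open set of perturbations.

\section{Approximate reduction when solutions are clustered}

Example~\ref{ex:conn} shows that loops in the solution sets can destroy exact reduction. The next result shows that if such features occur on a small scale, then they have a small effect on the value. It makes no assumption on the topology of the solution sets.

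\begin{theorem}\label{thm:approx}
Let $D\subseteq\R^n$ be compact and let each $f_i$ be Lipschitz with constant $\lambda$. Suppose that each $X(S,b)$, $b\in\R^S$, can be covered by $m$ closed balls of radius $\rho>0$. Then there is a set $K$ of at most $m(n+1)$ scenarios with
\[
v(K)\ \ge\ v(S)-12\,m\lambda\rho .
\]
\end{theorem}

\begin{proof}
Write $Y^\delta$ for the closed $\delta$-neighbourhood of $Y$ in $\R^n$. Call a set \emph{separated} if it is a finite union of disjoint compact convex sets.

Express $X(S,b)$ as a union of at most $m$ non-empty compact sets $Y_j$, each inside a ball of radius $\rho$. The set $Y_j^\rho$ has diameter at most $4\rho$. It is connected, being a union of balls that all contain the centre of the covering ball. Start with the convex hulls of the $Y_j^\rho$, and replace any two that meet by the convex hull of their union, until no two meet. The result $\Gamma(b)$ is a disjoint union of at most $m$ compact convex sets. Each meets $X(S,b)$ and has diameter at most $4m\rho$, so
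\[
X(S,b)^\rho\subseteq\Gamma(b)\subseteq X(S,b)^{4m\rho}.
\]
A separated set contains the convex hull of each of its connected subsets. Following the construction step by step, we see that any separated set containing $X(S,b)^\rho$ contains $\Gamma(b)$.

This shows that $\Gamma$ has a closed graph. For small $\delta>0$ the set $\Gamma(b)^\delta$ is separated. For $b'$ near $b$ we have $X(S,b')\subseteq X(S,b)^\delta$, since $X(S,\cdot)$ has a closed graph and $D$ is compact. Then $X(S,b')^\rho\subseteq\Gamma(b)^\delta$, and hence $\Gamma(b')\subseteq\Gamma(b)^\delta$.

Extend $f_i$ to $D'=D^{4m\rho}$ by $x\mapsto\min_{y\in D}(f_i(y)+\lambda\|x-y\|)$, which has the same Lipschitz constant. Write $v'$ for values on $D'$ and put $\gamma=4m\lambda\rho$. Then $v-\gamma\le v'\le v$. Every $x\in\Gamma(b)$ satisfies
\[
F_S(x,b)\le v(S,b)+\gamma\le v'(S,b)+2\gamma.
\]
Lemma~\ref{lem:core}, applied on $D'$ with every list equal to $S$, gives a set $K$ of the required size with $v(K)\ge v'(K)\ge v'(S)-2\gamma\ge v(S)-3\gamma$.
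\end{proof}

We do not know whether the factor $m$ in the error term is necessary.

\section{Conclusions}

The dependence of a minimax decision on a few scenarios does not require convexity. It holds whenever few decisions can tie for optimality, and each such decision accounts for at most $n+1$ scenarios. For generic costs, each one also accounts for at least one.

This has a consequence for planners. A model that gives a single recommendation whatever baselines are used always has its recommendation determined by at most $n+1$ scenarios. Nonconvex detail can bring more scenarios into play only by creating baselines at which the rule cannot choose between different plans.

\section*{Appendix: The topological lemmas}

All spaces here are compact and metrisable, and $H^*$ is rational \v{C}ech cohomology. We use four standard facts.

\begin{enumerate}
\item[(A)] A continuous surjection with acyclic fibres induces an isomorphism on $H^*$ (the Vietoris--Begle theorem; Spanier 1966, section 6.9). A finite product of acyclic spaces is acyclic (the K\"unneth formula).
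\item[(B)] If a finite group $G$ acts on $Y$, the quotient map identifies $H^*(Y/G)$ with the invariant subspace $H^*(Y)^G$ (Bredon 1972, section III.7).
\item[(C)] Dimension does not increase on passing to a subspace, and $\dim(Y\times Y')\le\dim Y+\dim Y'$ for non-empty spaces. A space that is a countable union of closed sets of dimension at most $d$ has dimension at most $d$ (Engelking 1978, chapter 1).
\item[(D)] If $\dim Y\le h-1$, every finite open cover of $Y$ is refined by an open cover that is the union of $h$ families, each consisting of disjoint sets (Ostrand 1971).
\end{enumerate}

The spaces $L_m(Y)$ are known as barycentre spaces. The comparison with symmetric joins used below is taken from Kallel and Karoui (2011). Symmetric group actions on spaces of multiple points are also central to Kalai and Meshulam (2008).

\begin{proof}[Proof of Lemma~\ref{lem:lot}]
Let $\Delta$ be the simplex of probability vectors in $\R^m$. The continuous map $(y,w)\mapsto\sum_jw_j\delta_{y_j}$ takes $Y^m\times\Delta$ onto $L_m(Y)$. So $L_m(Y)$ is a compact subset of the metrisable space of probability measures on $Y$.

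Consider closed balls of $Y$ with rational radii and centres in a countable dense set. For $k\le m$, disjoint such balls $Y_1,\dots,Y_k$ and an integer $R\ge k$, the same formula defines a continuous injection on the compact set
\[
Y_1\times\dots\times Y_k\times\Bigl\{w\in\R^k:\ w_j\ge1/R,\ \sum_jw_j=1\Bigr\}.
\]
Its image is closed and has dimension at most $kn+k-1$. These countably many images cover $L_m(Y)$, so (C) gives the dimension bound.

For acyclicity, let $J(Y)$ be the $m$-fold join of $Y$. This is the quotient of $Y^m\times\Delta$ in which $y_j$ is forgotten when $w_j=0$. The symmetric group $G$ on $m$ letters acts by permuting the pairs $(y_j,w_j)$, and there is a continuous surjection $J(Y)/G\to L_m(Y)$.

Suppose that $\mu$ has $k$ distinct atoms, with masses $\mu_1,\dots,\mu_k$. A point in the fibre over $\mu$ is an unordered way of splitting these masses into at most $m$ positive parts in total. Write the parts of $\mu_l$ in non-increasing order, padded with zeros, as row $l$ of a $k\times m$ matrix. This is a continuous bijection, and hence a homeomorphism, from the fibre to the set of non-negative matrices with non-increasing rows, row sums $\mu_l$, and at most $m$ non-zero entries.

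That set is star-shaped about the matrix whose only non-zero column is the first. Indeed the first entry of each row is already positive, so moving towards this matrix creates no new non-zero entry. The fibres are thus contractible, and (A) and (B) give, for every $Y$,
\begin{equation}\label{eq:join}
H^*(L_m(Y))\cong H^*(J(Y))^G.
\end{equation}

Now let $Y$ have at most $m$ components, each acyclic, and let $Y_0$ be the finite set of components. The natural surjection $J(Y)\to J(Y_0)$ is continuous and commutes with $G$. Its fibres are finite products of components of $Y$. By (A) it induces an isomorphism on cohomology, and hence on the invariant subspaces. Applying \eqref{eq:join} to both $Y$ and $Y_0$ gives $H^*(L_m(Y))\cong H^*(L_m(Y_0))$. Since $|Y_0|\le m$, the space $L_m(Y_0)$ is a simplex.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fix}]
After a homeomorphism we may take $B$ to be a Euclidean ball of dimension $s=|S|$. Suppose that $p$ and $q$ never agree. Let $\sigma(z)\in\partial B$ be the point at which the ray from $q(z)$ through $p(z)$ leaves $B$. Then $\sigma$ is continuous and equals $p$ on $Z_0=p^{-1}(\partial B)$. By (A), $Z$ is acyclic and $p:Z_0\to\partial B$ induces an isomorphism on reduced cohomology. But this map factors through $Z$, so it induces zero. This contradicts $\tilde H^{s-1}(\partial B)\ne0$.
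\end{proof}

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Amenta N (1996) A short proof of an interesting Helly-type theorem. \emph{Discrete Comput. Geom.} 15:423--427.

Anderson E, Zachary S (2022) Minimax decision rules for planning under uncertainty. arXiv:2203.01420. Revised version, subtitled ``Drawbacks and remedies'', in \emph{European J. Oper. Res.} (2023). Lemma numbers refer to the arXiv version.

Averkov G, Weismantel R (2012) Transversal numbers over subsets of linear spaces. \emph{Adv. Geom.} 12:19--28.

B\'ar\'any I (1982) A generalization of Carath\'eodory's theorem. \emph{Discrete Math.} 40:141--152.

Bell DE (1977) A theorem concerning the integer lattice. \emph{Stud. Appl. Math.} 56:187--188.

Bernard P, Contreras G (2008) A generic property of families of Lagrangian systems. \emph{Ann. of Math.} 167:1099--1108.

Bredon GE (1972) \emph{Introduction to Compact Transformation Groups}. Academic Press.

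Campi MC, Garatti S, Ramponi FA (2018) A general scenario theory for nonconvex optimization and decision making. \emph{IEEE Trans. Automat. Control} 63:4067--4078.

Colin de Verdi\`ere \'E, Ginot G, Goaoc X (2014) Helly numbers of acyclic families. \emph{Adv. Math.} 253:163--193.

Conforti M, Di Summa M (2016) Maximal $S$-free convex sets and the Helly number. \emph{SIAM J. Discrete Math.} 30:2206--2216.

Doignon J-P (1973) Convexity in cristallographical lattices. \emph{J. Geom.} 3:71--85.

Eilenberg S, Montgomery D (1946) Fixed point theorems for multi-valued transformations. \emph{Amer. J. Math.} 68:214--222.

Engelking R (1978) \emph{Dimension Theory}. North-Holland.

Goaoc X, Pat\'ak P, Pat\'akov\'a Z, Tancer M, Wagner U (2017) Bounding Helly numbers via Betti numbers. In \emph{A Journey Through Discrete Mathematics}. Springer.

Hoffman AJ (1979) Binding constraints and Helly numbers. \emph{Ann. New York Acad. Sci.} 319:284--288.

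Ivanov S (2014) On Helly's theorem in geodesic spaces. arXiv:1401.6654.

Kalai G, Meshulam R (2005) A topological colorful Helly theorem. \emph{Adv. Math.} 191:305--311.

Kalai G, Meshulam R (2008) Leray numbers of projections and a topological Helly-type theorem. \emph{J. Topol.} 1:551--556.

Kallel S, Karoui R (2011) Symmetric joins and weighted barycenters. \emph{Adv. Nonlinear Stud.} 11:117--143.

Levin VL (1969) Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. \emph{Math. USSR-Sb.} 8:235--247.

Ostrand PA (1971) Covering dimension in general spaces. \emph{General Topology Appl.} 1:209--221.

Pat\'ak P, Pat\'akov\'a Z (2026) Helly-type problems from a topological perspective. arXiv:2602.07552.

Scarf HE (1977) An observation on the structure of production sets with indivisibilities. \emph{Proc. Natl. Acad. Sci. USA} 74:3637--3641.

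Spanier EH (1966) \emph{Algebraic Topology}. McGraw-Hill.
\par}

\end{document}
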